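# Dominance of the Stein Risk-Minimization Estimator over the Truncated SVD after Monotone Rank Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times m$ normal mean matrix, $p\le m$, is commonly estimated by a truncated singular value decomposition (SVD) whose rank is chosen from the data. We prove that applying the positive-part Stein risk-minimization estimator to the retained components lowers the quadratic risk at every mean matrix. The rank may be chosen by any monotone rule, such as unbiased risk estimation, hard thresholding, an information criterion or an eigenvalue ratio. It suffices that the rank stay below $(m+p-8)/5$, and no bound is needed if $m\ge 2.4p+3$. The variance may be known or independently estimated, and a variant covers an unknown covariance matrix. For known variance and $m\ge2.4p+3$, it follows that stacking the truncated SVDs up to the rank selected by unbiased risk estimation is strictly better than using the selected one. In the spiked limit with known variance and bounded rank, the same estimator attains the loss of the best possible reweighting of the retained components.

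*Key words and phrases:* Decision theory, isotonic regression, rank selection, reduced-rank regression, singular value shrinkage, stacking, unbiased estimate of risk.

## 1 Introduction

Let $p\le m$ and $m\ge3$, and suppose that we observe
$$X\sim\mathcal N_{p\times m}(\Theta,\sigma^2I_p\otimes I_m).\tag{1.1}$$
An estimator $\delta$ of $\Theta$ is evaluated by $R(\delta,\Theta)=E\|\delta-\Theta\|^2$, where $\|\cdot\|$ is the Frobenius norm. If $\sigma^2$ is known, put $s=\sigma^2$. Otherwise we also observe $S\sim\sigma^2\chi_n^2$, independent of $X$, and put $s=S/(n+2)$.

Write the SVD as $X=\sum_il_iu_iv_i^t$ with $l_1>\dots>l_p>0$, and let $\lambda_i=l_i^2$ and $\Lambda=(\lambda_1,\dots,\lambda_p)$. Principal component analysis and reduced-rank regression use the truncated SVD
$$X_k=\sum_{i\le k}l_iu_iv_i^t,$$
usually with a rank $k=\hat r$ selected from the same data.

For $\sigma=1$ and sufficiently regular functions $\chi_i(\Lambda)$, Stein (1973) showed that the risk of $\sum_i(1-\chi_i)l_iu_iv_i^t$ has the unbiased estimator (SURE)
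$$mp+\sum_{i=1}^p\Big\{\lambda_i\chi_i^2-2d_i\chi_i-4\lambda_i\frac{\partial\chi_i}{\partial\lambda_i}\Big\},\qquad d_i=m-p+1+\sum_{j\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_j}.\tag{1.2}$$
His risk-minimization (RM) estimator discards a derivative term and minimizes the remainder subject to $\chi_1\le\dots\le\chi_p$. The solution is the isotonic regression
$$\phi_i=\min_{k\ge i}\max_{h\le i}\frac{a_h+\dots+a_k}{\lambda_h+\dots+\lambda_k},\qquad a_i=c+\sum_{j\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_j}.\tag{1.3}$$
Discarding the derivative of $\lambda_i\chi_i$ gives Stein's constant $c=m-p-1$, and discarding that of $\chi_i$ gives $c=m-p+1$. We allow either value, provided that $c\ge0$. The estimator studied here is
$$\delta_k^{RM}=\sum_{i\le k}(1-s\phi_i)_+\,l_iu_iv_i^t.\tag{1.4}$$

The question is whether $\delta^{RM}_{\hat r}$ is always better than $X_{\hat r}$. For $\hat r\equiv p$, this is essentially Stein's conjecture on minimaxity. Kubokawa and Tsukuma (2008) proved that conjecture for $p=2,3$ and $m\ge2p$ by examining each pattern of pooling in (1.3). For $p=1$, the question is about preliminary-test estimators and was answered by Sclove, Morris and Radhakrishnan (1972).

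Two later developments bear on the general case. The first is asymptotic. Shabalin and Nobel (2013), Nadakuditi (2014) and Gavish and Donoho (2017) found the optimal shrinkage of singular values when $\Theta$ has fixed rank and $p,m\to\infty$. Bigot, Deledalle and Féral (2017) recovered it by applying the non-isotonized factors $d_i/\lambda_i$ to selected components. These results do not compare risks at a given dimension or for an arbitrary $\Theta$.

The second is stacking. The estimator (1.4) is a convex combination of $X_0,\dots,X_k$, and Breiman (1996) observed empirically that combining nested fits beats selecting one of them. Chen, Klusowski and Tan (2023) proved this for nested linear subspaces with sufficiently large gaps in dimension, using isotonic weights truncated at the selected model. Their subspaces must not depend on the response, whereas those of the SVD do. The degrees of freedom $d_1+\dots+d_k$ of $X_k$ are random and unbounded (Mukherjee, Chen, Wang and Zhu, 2015; Hansen, 2018).

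We show that, under a condition on the dimensions, $\delta_{\hat r}^{RM}$ dominates $X_{\hat r}$ for every monotone selection rule at once. The main step is a bound on every partial sum in (1.2). It rests on an inequality for a single component that holds whatever the pooling pattern. Section 2 states the results and Section 3 proves them. Section 4 shows that the dominating estimator is also asymptotically optimal.

## 2 Dominance of the Stein risk-minimization estimator

A measurable rule $\hat r=\hat r(\Lambda,s)\in\{0,\dots,p\}$ is called **monotone** if, for each $i$, the event $\{\hat r\ge i\}$ is preserved by each of the following changes:

- increasing $\lambda_i$ within $(\lambda_{i+1},\lambda_{i-1})$, where $\lambda_0=\infty$ and $\lambda_{p+1}=0$;
- decreasing $s$.

Thus a retained component is not discarded when it becomes stronger. If $\hat r$ is monotone, so is $\min(\hat r,r)$ for a constant $r$.

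**Proposition 2.1** *The following rules are monotone. In (2)–(4), take the smallest optimizer over any fixed set of ranks on which the criterion is defined. The $q_k$ are arbitrary constants.*

1. *A fixed rank.*
2. *The minimizer of the SURE criterion $\sum_{i>k}\lambda_i+2s\sum_{i\le k}d_i$.*
3. *The minimizer of $\sum_{i>k}\lambda_i+sq_k$, of $\log\sum_{i>k}\lambda_i+q_k$, or of $\sum_{i>k}\log(1+\lambda_i)+q_k$.*
4. *The maximizer of $\lambda_k/\lambda_{k+1}$ or of $\lambda_k-\lambda_{k+1}$, $1\le k<p$.*
5. *The first $k$ with $t_k(\lambda_{k+1}/s,\dots,\lambda_p/s)\le q_k$, or $p$ if there is none, where each $t_k$ is nondecreasing in each argument.*

These include hard thresholding (Bunea, She and Wegkamp, 2011), the logarithmic criteria of Bai and Ng (2002), the ratio rule of Ahn and Horenstein (2013), and sequential tests of rank.

For $1\le k\le p$, put $\nu_k=c+2p-k-1>0$ and
$$\kappa_k=\nu_k+\frac{2(2p-k-1)^2}{3\nu_k}-\frac83(p-1)-2(c-m+p+1).\tag{2.1}$$
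Since $(\nu-c)^2/\nu$ increases for $\nu\ge c$, the sequence $\kappa_k$ is decreasing. Applying $y^2/\nu\ge2\tau y-\tau^2\nu$ with $\tau=1$ and $\tau=2/5$ gives the following sufficient conditions.

| | $\kappa_r>0$ if | $\kappa_p>0$ if |
|---|---|---|
| $c=m-p-1$ | $5r<m+p+2$ | $m\ge2.4p$ |
| $c=m-p+1$ | $5r<m+p-8$ | $m\ge2.4p+3$ |

The next proposition is the deterministic core of the paper.

**Proposition 2.2** *Let $\widehat\Delta_i=\lambda_i\phi_i^2-2d_i\phi_i-4\lambda_i\,\partial\phi_i/\partial\lambda_i$. All the $\phi_i$ are positive, and for almost every $\Lambda$ and every $k$,*
$$\sum_{i\le k}\widehat\Delta_i\le-\kappa_k\sum_{i\le k}\phi_i.$$

Selecting the rank makes an estimator discontinuous, so that (1.2) is no longer unbiased. For a monotone rule, the resulting bias in the risk difference has the favorable sign. This yields the main result.

**Theorem 2.1** *In model (1.1), let $\kappa_r>0$ and let $\hat r\le r$ be a monotone rule. Then, for all $\Theta$ and $\sigma$,*
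$$R(X_{\hat r},\Theta)-R(\delta^{RM}_{\hat r},\Theta)\ \ge\ \sigma^2E\sum_{i\le\hat r}\phi_i\min(\kappa_rs,\lambda_i).$$
*The right side is positive unless $\hat r=0$ almost surely.*

Nothing is assumed about the rank of $\Theta$ or the accuracy of $\hat r$. If a monotone rule can exceed $r$, one may shrink only the first $\min(\hat r,r)$ components and keep the others unchanged. By orthogonality, the risk difference is then that for the rule $\min(\hat r,r)$, so the theorem still applies.

**Corollary 2.1** *Let $\sigma=1$ be known and $m\ge2.4p+3$. Let $\hat r$ minimize SURE over $X_0,\dots,X_p$. Choose weights $w_k\ge0$ with sum one to minimize the SURE of $\sum_{k\le\hat r}w_kX_k$, computed as for fixed weights. The resulting estimator has strictly smaller risk than $X_{\hat r}$ at every $\Theta$.*

We next consider an unknown covariance matrix. Let
$$X\sim\mathcal N_{p\times m}(\Theta,\Sigma\otimes I_m),\qquad S\sim\mathcal W_p(n,\Sigma),\qquad n\ge p,\tag{2.2}$$
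be independent, and use the loss $\operatorname{tr}\Sigma^{-1}(\delta-\Theta)(\delta-\Theta)^t$. Now let $l_i,u_i,v_i$ come from the SVD of $S^{-1/2}X$. The maximum likelihood estimator of rank $k$ is $X\sum_{i\le k}v_iv_i^t$ (Anderson, 1951). Put $s=1/(n+m)$, and let $\varphi_i\in(0,1)$ solve
$$\varphi_i+\lambda_i\varphi_i^2/2=\min(s\phi_i,1).\tag{2.3}$$

**Theorem 2.2** *In model (2.2), let $\kappa_r>0$ and let $\hat r=\hat r(\Lambda)\le r$ be monotone. For all $\Theta$ and $\Sigma$, the risk of $X\sum_{i\le\hat r}(1-\varphi_i)v_iv_i^t$ is below that of $X\sum_{i\le\hat r}v_iv_i^t$ by at least $E\sum_{i\le\hat r}\phi_i\min(\kappa_rs,\lambda_i)$.*

The bound on the rank, the isotonization and the monotonicity cannot be dropped.

**Proposition 2.3** *In model (1.1), let $\sigma=1$ be known and $c=m-p-1\ge1$. In each of the following cases, $\delta_{\hat r}^{RM}$ has larger risk than $X_{\hat r}$ at some $\Theta$.*

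1. *$\hat r\equiv r$ and $3r>m+p$.*
2. *$p\ge2$, $\hat r\equiv1$, and $\phi_1$ is replaced by $a_1/\lambda_1$.*
3. *$p=1$, and $\hat r=1$ exactly when $\lambda_1\le1$.*

The exact boundary for the rank is not determined here. In particular, at full rank the condition $\kappa_p>0$ is more restrictive than the condition $m\ge2p$ suggested by Kubokawa and Tsukuma (2008).

## 3 Proof of the dominance

Put $b_i=\lambda_i\phi_i$ and $e_{ij}=(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)$, so that $a_i=c+p-1+\sum_{j\ne i}e_{ij}$. For any set $B$ of indices,
$$\sum_{i\in B}a_i=|B|(c+|B|-1)+\sum_{i\in B}\sum_{j\notin B}\frac{2\lambda_i}{\lambda_i-\lambda_j}.\tag{3.1}$$
A *block* is a maximal set of consecutive indices on which $\phi_i$ is constant. For $i,h$ in the same block $B$, define
$$F_i=\sum_{j\notin B}\frac1{\lambda_i-\lambda_j},\qquad R_{ih}=\sum_{j\notin B}\frac{\lambda_j}{(\lambda_i-\lambda_j)(\lambda_h-\lambda_j)},\qquad W_i=\sum_{j\ne i}\lambda_j\frac{\phi_j-\phi_i}{\lambda_i-\lambda_j}.$$
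Every term of $R_{ih}$ and $W_i$ is nonnegative. Also $\sum_{i\le k}F_i\ge0$ for every $k$, because pairs within $\{1,\dots,k\}$ cancel.

### 3.1 Preliminary lemmas

**Lemma 3.1**

1. *$\mu_k=\sum_{i\le k}(a_i-b_i)\ge0$, with equality if $k$ ends a block. If $f$ is nondecreasing on $\{\lambda_j:j\in B\}$ for a block $B$, then $\sum_{j\in B}(a_j-b_j)f(\lambda_j)\ge0$.*
2. *Each $\phi_i$ is positive. For $t>0$, the smallest minimizer of $\sum_{i\le k}(a_i-t\lambda_i)$ over $0\le k\le p$ is $\#\{i:\phi_i<t\}$.*
3. *$\phi_i$ is locally Lipschitz. Almost everywhere, with $B$ the block of $i$,*
$$\frac{\partial\phi_i}{\partial\lambda_i}=-\frac{\phi_i+2R_{ii}}{\sum_{j\in B}\lambda_j}.$$

**Proof.** The $\phi_i$ are the slopes of the greatest convex minorant of the points $(\sum_{i\le k}\lambda_i,\sum_{i\le k}a_i)$, $0\le k\le p$ (Robertson, Wright and Dykstra, 1988, Chapter 1). This gives the assertion on $\mu_k$, and summation by parts gives the rest of (1).

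By (3.1), $\sum_{i\le k}a_i\ge k\nu_k>0$, so $\phi_1>0$. The sum in (2) equals $\mu_k+\sum_{i\le k}\lambda_i(\phi_i-t)$. At $k=\#\{i:\phi_i<t\}$ the first term vanishes and the second first reaches its minimum.

The Lipschitz property follows from (1.3). As functions of $\lambda_i$, any two of the ratios in (1.3) are identical or agree at finitely many points. Away from these points the blocks are locally constant, and $\phi_i=\sum_Ba_j/\sum_B\lambda_j$. The derivative of (3.1) is $-2R_{ii}$, which proves (3). ∎

The next lemma is the key inequality. Without pooling it is an identity, of the kind known for zeros of Laguerre polynomials (Ahmed et al., 1979). What we need is that it survives pooling at each individual index.

**Lemma 3.2** *For every $\Lambda$ and every $i$,*
$$3R_{ii}+W_i+F_i+\frac{(b_i-c)^2}{4\lambda_i}\le(p-1)\phi_i.\tag{3.2}$$

**Proof.** Let $B$ be the block of $i$. We repeatedly use
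$$\frac1{x-y}\Big(\frac x{z-x}-\frac y{z-y}\Big)=\frac z{(z-x)(z-y)}.\tag{3.3}$$

*Step 1: the other blocks.* Insert the definition of $a_j$, and apply (3.3) with $z=\lambda_i$ to the pairs outside $B$. Since $\sum_{j\notin B}\lambda_i/(\lambda_i-\lambda_j)^2=F_i+R_{ii}$, we obtain
$$\sum_{j\notin B}\frac{a_j}{\lambda_i-\lambda_j}=cF_i+(\lambda_iF_i^2-F_i-R_{ii})-2\sum_{h\in B}R_{ih}.$$
The function $x\mapsto1/(\lambda_i-x)$ increases on every other block. By Lemma 3.1(1), the left side is at least
$$\sum_{j\notin B}\frac{b_j}{\lambda_i-\lambda_j}=W_i+b_iF_i-(p-|B|)\phi_i.$$

For $h\in B$, put $y_h=b_h-c-2\lambda_hF_h$. Then
$$Q_h:=\frac{y_i-y_h}{\lambda_i-\lambda_h}=\phi_i+2R_{ih}>0\qquad(h\ne i).$$
Let $Q=\sum_{h\in B\setminus\{i\}}Q_h$. Combining these relations and completing the square gives
$$3R_{ii}+W_i+F_i+\frac{(b_i-c)^2}{4\lambda_i}\le(p-1)\phi_i+\frac{y_i^2}{4\lambda_i}-Q.$$
It remains to prove $Q\ge y_i^2/(4\lambda_i)$, which is clear if $y_i=0$.

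Note that $a_h-b_h=-y_h+\sum_{j\in B\setminus\{h\}}2\lambda_h/(\lambda_h-\lambda_j)$. For nondecreasing $f$, with $f_h=f(\lambda_h)$, Lemma 3.1(1) therefore gives
$$\sum_{h\in B}y_hf_h\le2\sum_{h<j;\ h,j\in B}\frac{\lambda_hf_h-\lambda_jf_j}{\lambda_h-\lambda_j}.\tag{3.4}$$
Below, $G$ denotes $\sum_{h\in B}f_h$.

*Step 2: $y_i<0$.* Take $z<\lambda_i$ and $f(x)=1/\{z-\max(x,\lambda_i)\}$, which is negative and nondecreasing. Consider a quotient in (3.4).

- If both points are at least $\lambda_i$, it equals $zf_hf_j$ by (3.3).
- If both are at most $\lambda_i$, it equals $f_i<0$.
- If $\lambda_j<\lambda_i<\lambda_h$, it is a weighted mean of $zf_hf_j$ and $f_i$.

In every case it is at most $\lambda_if_hf_j$, so $\sum_By_hf_h\le\lambda_iG^2$.

Next, $Q_h\ge(y_i-y_h)f_h$. If $\lambda_h<\lambda_i$, the right side is negative. If $\lambda_h>\lambda_i$, the inequality follows from $\lambda_h-z>\lambda_h-\lambda_i$. Thus $Q\ge y_iG-\lambda_iG^2$. As $z$ varies, $G$ takes all negative values, and $G=y_i/(2\lambda_i)$ gives the claim.

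*Step 3: $y_i>0$.* Take $z>\lambda_i$ and $f(x)=1/\{z-\min(x,\lambda_i)\}$. This function is nondecreasing, and $zf_h\ge1$. Splitting at $\lambda_i$ as before shows that each quotient in (3.4) is at most $zf_hf_j$. Hence
$$\sum_By_hf_h\le zG^2-z\sum_Bf_h^2\le zG^2-G.$$

Put $t_h=y_h/\lambda_h=\phi_i-c/\lambda_h-2F_h$. Because $c\ge0$, this is nondecreasing in $\lambda_h$. Using also $1+\lambda_hf_h\ge zf_h$ and $t_i>0$, we have for $h\ne i$
$$Q_h=t_i+\lambda_h\frac{t_i-t_h}{\lambda_i-\lambda_h}\ge t_i+\lambda_h(t_i-t_h)f_h\ge(zt_i-y_h)f_h.$$
At $h=i$ the last expression equals $t_i$. Therefore
$$Q\ge zt_iG-zG^2+G-t_i.$$
Choose $z$ so that $G=t_i/2$. The right side becomes $zG^2-G$. Since $(z-\lambda_i)G\ge(z-\lambda_i)f_i=1$, it is at least $\lambda_iG^2=y_i^2/(4\lambda_i)$. ∎

The last lemma accounts for selection. Let
$$J(l)=\prod_il_i^{m-p}\prod_{i<j}(\lambda_i-\lambda_j)$$
be the Jacobian of the SVD.

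**Lemma 3.3** *Let $\omega_i>0$, $\eta_i\in\mathbb R$ and $s>0$ be constants. Suppose that $l_1>\dots>l_p>0$ have density proportional to*
$$\pi(l)=J(l)\exp\sum_i(\eta_il_i-\omega_i\lambda_i/2).\tag{3.5}$$
*Put $T_i=\omega_i\lambda_i-\eta_il_i$ and $\chi_i=\min(s\phi_i,1)$. For a monotone rule, let $I_i$ be the indicator of $\{\hat r\ge i\}$. Then*
$$E[I_i\chi_iT_i]\ge E\Big[I_i\Big(d_i\chi_i+2\lambda_i\frac{\partial\chi_i}{\partial\lambda_i}\Big)\Big].$$

**Proof.** Summing (3.2) over the first $i$ indices gives $3R_{ii}\le p^2\phi_i$. By Lemma 3.1(3), $\lambda_i\,\partial\chi_i/\partial\lambda_i$ is therefore bounded. The poles of $d_i$ are cancelled by $J$, so all the terms are integrable.

Fix $l_j$ for $j\ne i$. Direct differentiation gives
$$\frac{\partial}{\partial l_i}(l_i\chi_i\pi)=\Big(d_i\chi_i+2\lambda_i\frac{\partial\chi_i}{\partial\lambda_i}-\chi_iT_i\Big)\pi.$$
By monotonicity, the set on which $I_i=1$ is empty or is an interval with upper endpoint $l_{i-1}$. The function $l_i\chi_i\pi$ is nonnegative and tends to zero at that endpoint. The integral of its derivative over the interval is thus nonpositive. ∎

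### 3.2 Proof of Proposition 2.1

Cases (1) and (5) are immediate. Let $\hat r$ be the smallest minimizer of a criterion $C_k$. Then $\hat r\ge i$ exactly when some candidate $k\ge i$ satisfies $C_k<C_h$ for all candidates $h<i$. It suffices to check that, for $h<i\le k$, the inequality $C_k<C_h$ is preserved when $\lambda_i$ increases or $s$ decreases.

In (3) and (4) this is read off from the criteria. In (2) the inequality is
$$2s\sum_{h<j\le k}d_j<\sum_{h<j\le k}\lambda_j.$$
By (3.1), the sum on the left is nonincreasing in $\lambda_i$. The right side is positive and increasing in $\lambda_i$, so both changes preserve the inequality. ∎

### 3.3 Proof of Proposition 2.2

Put
$$\Phi=\sum_{i\le k}\phi_i,\quad A=\sum_{i\le k}a_i\phi_i,\quad H=\sum_{i\le k}b_i\phi_i,\quad D=\sum_{i\le k}R_{ii},\quad\Omega=\sum_{i<j\le k}e_{ij}(\phi_j-\phi_i)\ge0.$$
Lemma 3.1(3) gives $-\lambda_i\,\partial\phi_i/\partial\lambda_i\le\phi_i+2R_{ii}$, whence
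$$\sum_{i\le k}\widehat\Delta_i\le H-2A+8D+2(c-m+p+1)\Phi.\tag{3.6}$$
By Lemma 3.1(1), $A-H=\mu_k\phi_k\ge0$. Since $e_{ij}\ge1$ for $i<j$,
$$A+\Omega=(c+p-1)\Phi+\sum_{i\le k<j}e_{ij}\phi_i\ge\nu_k\Phi.\tag{3.7}$$

Pairing terms shows that $\sum_{i\le k}W_i\ge\Omega$. For $0\le t\le1/2$, we also have
$$\frac{(b_i-c)^2}{4\lambda_i}\ge t(b_i-c)\phi_i-t^2b_i\phi_i.$$
Summing (3.2) now gives
$$3D\le(p-1+tc)\Phi-t(1-t)H-\Omega.$$
Let $\gamma=\frac83t(1-t)\in[0,2/3]$. From $H\le A$ and (3.7),
$$\begin{aligned}
H-2A+8D&\le(1-\gamma)H-2A-\tfrac83\Omega+\tfrac83(p-1+tc)\Phi\\
&\le-(1+\gamma)(A+\Omega)+\tfrac83(p-1+tc)\Phi\\
&\le-\big\{(1+\gamma)\nu_k-\tfrac83(p-1+tc)\big\}\Phi.
\end{aligned}$$
For $t=(\nu_k-c)/(2\nu_k)$, the expression in braces equals
$$\nu_k+\frac{2(\nu_k-c)^2}{3\nu_k}-\frac83(p-1).$$
Substitution into (3.6) completes the proof. ∎

### 3.4 Proofs of Theorem 2.1 and Corollary 2.1

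We first show that, in the setting of Lemma 3.3 and with $\hat r\le r$,
$$E\sum_{i\le\hat r}\chi_i(b_i-2T_i)\le-E\sum_{i\le\hat r}\phi_i\min(\kappa_rs,\lambda_i).\tag{3.8}$$
By that lemma, the left side is at most the expectation of
$$\sum_{i\le\hat r}\Big(b_i\chi_i-2d_i\chi_i-4\lambda_i\frac{\partial\chi_i}{\partial\lambda_i}\Big).$$
Let $k=\min(\hat r,\#\{i:s\phi_i<1\})$. By Proposition 2.2, the first $k$ terms sum to
$$s\sum_{i\le k}\widehat\Delta_i\le-\kappa_rs\sum_{i\le k}\phi_i.$$
If $k<\hat r$, then $\mu_k=0$, and the remaining terms have $\chi_i=1$ and derivative zero almost everywhere. Since $d_i\ge a_i$, their sum is at most
$$\sum_{k<i\le\hat r}(b_i-2a_i)=-2\mu_{\hat r}-\sum_{k<i\le\hat r}\lambda_i\phi_i.$$
This proves (3.8).

For Theorem 2.1 we may rescale to $\sigma=1$, because $\phi_i$ is homogeneous of degree $-1$ in $\Lambda$ and a rescaled monotone rule is monotone. Given $s$ and the singular vectors, the singular values have density (3.5) with $\omega_i=1$ and $\eta_i=u_i^t\Theta v_i$. Orthogonality gives
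$$\|\delta^{RM}_{\hat r}-\Theta\|^2-\|X_{\hat r}-\Theta\|^2=\sum_{i\le\hat r}(\lambda_i\chi_i^2-2\chi_iT_i).$$
By (3.8), it is enough to show that $E[I_i\lambda_i\chi_i^2]\le E[I_ib_i\chi_i]$. The $b_i$ are bounded, as they are positive with sum $p(c+p-1)$. Moreover,
$$\lambda_i\chi_i^2-b_i\chi_i\le b_i\chi_i(s-1).$$
This settles the case of known variance. Otherwise fix $X$. The function $g(s)=I_i\chi_i/s$ is nonincreasing, and $E s^2=E s=n/(n+2)$. Hence
$$E[I_i\chi_i(s-1)\mid X]=E[g(s)s(s-1)\mid X]\le g(1)E[s(s-1)]=0.$$
Theorem 2.1 follows.

For the corollary take $c=m-p+1$, so that $a_i=d_i$. By Lemma 3.1(2), the selected rank is $\hat r=\#\{i:\phi_i<1/2\}$. It is zero or ends a block, and by homogeneity it is nonzero with positive probability. A convex combination of $X_0,\dots,X_{\hat r}$ has factors $\chi_i=\sum_{k<i}w_k$. Thus we minimize
$$\sum_{i\le\hat r}(\lambda_i\chi_i^2-2a_i\chi_i)\quad\text{over}\quad0\le\chi_1\le\dots\le\chi_{\hat r}\le1.$$
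Since $\hat r$ ends a block, the minimizer is $\chi_i=\phi_i$. The combination is therefore $\delta_{\hat r}^{RM}$, and Theorem 2.1 applies with $r=p$. ∎

### 3.5 Proof of Theorem 2.2

The calculation below is a version, allowing selection, of the usual risk identity for this model; see Konno (1991).

Write $S^{-1/2}X=ULV^t$, with the signs of the pairs $(u_i,v_i)$ chosen at random. Put $Y=S^{1/2}U$, with columns $Y_i$. Then $S=YY^t$ and $X=YLV^t$. Let
$$\omega_i=Y_i^t\Sigma^{-1}Y_i,\qquad\eta_i=Y_i^t\Sigma^{-1}\Theta v_i.$$
With $dU$ and $dV$ the invariant measures, the standard Jacobians (Muirhead, 1982) are
$$dX\propto|S|^{m/2}J(l)\,dl\,dU\,dV,\qquad dY\propto|S|^{-1/2}dS\,dU.$$
The density of $(Y,l,V)$ is consequently proportional to
$$|\det Y|^{n+m-p}J(l)\exp\sum_i\{\eta_il_i-(1+\lambda_i)\omega_i/2\}.$$
In particular, the law of $l$ given $(Y,V)$ is (3.5).

In polar coordinates for $Y_i$, the power of the radius is $n+m-1$. Integration by parts in that radius gives
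$$E[\omega_i+T_i\mid\Lambda]=n+m=1/s.$$
The difference of the losses is $\sum_{i\le\hat r}(\omega_i\lambda_i\varphi_i^2-2\varphi_iT_i)$. Its terms are integrable because $\lambda_i\varphi_i^2\le2$ and
$$\omega_i\le\operatorname{tr}\Sigma^{-1}S,\qquad\lambda_i\omega_i\le\operatorname{tr}\Sigma^{-1}XX^t,\qquad\eta_i^2\le\omega_i\|\Sigma^{-1/2}\Theta\|^2.$$
By (2.3), its expectation equals
$$E\sum_{i\le\hat r}(\lambda_i\varphi_i^2/s-2\chi_iT_i).$$
Since $\varphi_i\le\chi_i\le s\phi_i$, we have $\lambda_i\varphi_i^2/s\le b_i\chi_i$. Applying (3.8) conditionally on $(Y,V)$ proves the theorem. ∎

### 3.6 Proof of Proposition 2.3

In (1) and (2), let $g(X)$ be the truncated SVD minus its shrunken version. Then $\|g\|\le\|X\|$, and the loss difference is $\|g\|^2-2\operatorname{tr}g^t(X-\Theta)$.

Suppose that the factors in use are smooth near a matrix $\Theta_0$ with distinct positive singular values. Put $\Theta=t\Theta_0$ and let $t\to\infty$. Outside an event of exponentially small probability, $g$ agrees with a smooth function $g_0$ that is homogeneous of degree $-1$ in $X$. By Taylor's formula, the risk difference is
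$$t^{-2}(\|g_0\|^2-2\operatorname{div}g_0)(\Theta_0)+O(t^{-3}).$$
By Stein's formula (1.2), the leading coefficient is $\sum_{i\le\hat r}\widehat\Delta_i$, evaluated at $\Theta_0$ for the factors in use. It suffices to make it positive.

In (2), the coefficient is
$$-\frac{a_1^2}{\lambda_1}+8\sum_{j>1}\frac{\lambda_j}{(\lambda_1-\lambda_j)^2}.$$
As $\lambda_2\uparrow\lambda_1$, this is asymptotic to $4\lambda_1/(\lambda_1-\lambda_2)^2$.

In (1), put $c'=c+2(p-r)$, so that $1\le c'<r-1$. For $0\le\varepsilon<1$, let $y_1>\dots>y_r>0$ maximize the strictly concave function
$$\sum_i\{(c'-\varepsilon)\log y_i-y_i\}+2\sum_{i<j}\log(y_i-y_j).$$
The maximizer is continuous in $\varepsilon$. With $F_i'=\sum_{j\ne i}(y_i-y_j)^{-1}$, it satisfies
$$c'/y_i+2F_i'=1+\varepsilon/y_i.$$

Fix $\varepsilon>0$. Take $\lambda_i=y_i$ for $i\le r$ and $\lambda_j=\zeta(p+1-j)$ for $j>r$. As $\zeta\downarrow0$, the first $r$ ratios $a_i/\lambda_i$ tend to the strictly increasing values $1+\varepsilon/y_i$. By (3.1), $\sum_{r<j\le k}a_j/\sum_{r<j\le k}\lambda_j\to\infty$ for each $k>r$. Thus, for small $\zeta$, the sets $\{1\},\dots,\{r\}$ are blocks throughout a neighborhood of this $\Lambda$.

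Let $\zeta\downarrow0$ and then $\varepsilon\downarrow0$. The coefficient tends to its value without pooling in dimension $r$ with constant $c'$. By Proposition 2.1 of Kubokawa and Tsukuma (2008), this value is
$$-c'^2\sum_iy_i^{-1}+4\sum_iy_iF_i'^2.$$
Here $2y_iF_i'=y_i-c'$ and $\sum_iy_i=r(c'+r-1)$, so the value is $r(r-1-c')>0$.

In (3), $\delta^{RM}_{\hat r}=0$, and the risk difference is $E[2X\Theta^t-\|X\|^2;\ \|X\|\le1]$. As $\|\Theta\|\to\infty$, the law of $X$ given $\|X\|\le1$ concentrates at $\Theta/\|\Theta\|$. The difference is therefore eventually positive. ∎

## 4 Asymptotic studies

We finally measure the size of the improvement. Among all matrices $\sum_{i\le k}\psi_iu_iv_i^t$, the one closest to $\Theta$ is the oracle
$$\delta_k^O=\sum_{i\le k}\eta_iu_iv_i^t,\qquad\eta_i=u_i^t\Theta v_i.$$

Let $\sigma=1$ be known, and let $m\to\infty$ with $p/m\to\beta\in(0,1]$. Suppose that $\Theta$ has singular values $\sqrt m\,\theta_i$, where $\theta_1\ge\theta_2\ge\cdots$ are fixed and only finitely many are nonzero. Put $x_\pm=(1\pm\sqrt\beta)^2$ and
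$$\xi(\theta)=\begin{cases}\theta^2+1+\beta+\beta/\theta^2,&\theta>\beta^{1/4},\\ x_+,&\theta\le\beta^{1/4},\end{cases}\qquad h(x)=\begin{cases}x-\sqrt{(x-x_+)(x-x_-)},&x>x_+,\\ x,&x\le x_+.\end{cases}$$
We use two known limits, both in probability. For fixed $i$, $x_i=\lambda_i/m$ tends to $\xi_i=\xi(\theta_i)$ (Benaych-Georges and Nadakuditi, 2012). The empirical distribution of the $x_i$ tends to the Marchenko–Pastur law $P_\beta$. This law is continuous, has support $[x_-,x_+]$ and mean one, and satisfies
$$1+\beta\int\frac{z+y}{z-y}\,dP_\beta(y)=z-\sqrt{(z-x_+)(z-x_-)},\qquad z\notin[x_-,x_+].\tag{4.1}$$

**Theorem 4.1** *In this setting, for fixed $r$ and any rule $\hat r\le r$,*
$$\|\delta^{RM}_{\hat r}-\Theta\|^2=\|\delta^O_{\hat r}-\Theta\|^2+o_P(m),$$
$$\|X_{\hat r}-\Theta\|^2=\|\delta^O_{\hat r}-\Theta\|^2+m\sum_{i\le\hat r}\frac{h(\xi_i)^2}{\xi_i}+o_P(m).$$

For example, let $\beta=1$, $\theta_1=1$, $\theta_2=0$ and $\hat r\equiv1$. The loss divided by $m$ tends to 5 for the truncated SVD and to 1 for the RM estimator. The limiting shrinker is that of Shabalin and Nobel (2013) and Gavish and Donoho (2017). Theorems 2.1 and 4.1 show that one estimator has both this efficiency and exact dominance.

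**Proof.** Write $X=\Theta+Z$. By passing to subsequences, we may assume that the quoted limits hold almost surely for $Z+t\Theta$, for all rational $t>0$.

We first find the limit of $\eta_i$. The sum of the $k$ largest squared singular values of $(Z+t\Theta)/\sqrt m$ is convex in $t$, with derivative $2\sum_{i\le k}l_i\eta_i/m$ at $t=1$. Its limit $\sum_{i\le k}\xi(t\theta_i)$ is differentiable, so the derivatives converge. Consequently
$$l_i\eta_i/m\to\theta_i\xi'(\theta_i)/2=\xi_i-h(\xi_i).$$
By orthogonality, both assertions follow once we prove
$$\min(\phi_i,1)\to h(\xi_i)/\xi_i\quad\text{for fixed }i.\tag{4.2}$$

Define $a_i^\varepsilon$ by replacing $e_{ij}$ in $a_i$ with $(x_i^2-x_j^2)/\{(x_i-x_j)^2+\varepsilon^2\}$. This kernel is antisymmetric and lies between $0$ and $e_{ij}$ for $i<j$. Hence $\sum_{i\le k}a_i\ge\sum_{i\le k}a_i^\varepsilon$ for all $k$. Weak convergence gives $a_i^\varepsilon/m-h_\varepsilon(x_i)\to0$ uniformly in $i$, where
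$$h_\varepsilon(x)=1+\beta\int\frac{x^2-y^2}{(x-y)^2+\varepsilon^2}\,dP_\beta(y).$$
This function differs from the real part of (4.1) at $z=x+\mathrm i\varepsilon$ by $\beta\int\varepsilon^2/\{(x-y)^2+\varepsilon^2\}\,dP_\beta(y)$. As $P_\beta$ is continuous, that difference tends to zero uniformly in $x$ when $\varepsilon\downarrow0$. Thus $h_\varepsilon\to h$ uniformly on bounded subsets of $[x_-,\infty)$. Only the last $o(p)$ of the $x_i$ can lie below $x_-$. It follows that, uniformly in $k$,
$$\frac1m\sum_{i\le k}a_i\ge\sum_{i\le k}h(x_i)-k\cdot o(1).\tag{4.3}$$

Fix $t\in(0,1)$ different from all the $h(\xi_i)/\xi_i$, and let $k_0=\#\{i:h(\xi_i)<t\xi_i\}$, which is finite. The ratio $h(x)/x$ is nonincreasing, so either $k_0=0$ or $\xi_{k_0}>\xi_{k_0+1}$. By (3.1) and (4.1), the two sums in (4.3) then differ by $o(1)$ at $k=k_0$.

Put $C(k)=\sum_{i\le k}\{h(x_i)-tx_i\}$. Its first $k_0$ terms have negative limits. For some $\gamma>0$, each later term is eventually at least $\gamma x_i$. The mean of $x_{k_0+1},\dots,x_k$ is at least the mean of $x_{k_0+1},\dots,x_p$, which tends to one. Therefore, for some $\gamma'>0$ and all large $m$,
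$$C(k)-C(k_0)\ge\gamma'|k-k_0|\quad\text{for all }k.$$
Since $k\le(k_0+1)|k-k_0|$ for $k\ne k_0$, inequality (4.3) shows that $k_0$ is eventually the unique minimizer of $\sum_{i\le k}(a_i-t\lambda_i)$. By Lemma 3.1(2), $\#\{i:\phi_i<t\}=k_0$ eventually. Letting $t$ vary proves (4.2). ∎

## References

[1] Ahmed, S., Bruschi, M., Calogero, F., Olshanetsky, M.A. and Perelomov, A.M. (1979). Properties of the zeros of the classical polynomials and of the Bessel functions, *Nuovo Cimento B*, **49**, 173–199.

[2] Ahn, S.C. and Horenstein, A.R. (2013). Eigenvalue ratio test for the number of factors, *Econometrica*, **81**, 1203–1227.

[3] Anderson, T.W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions, *Ann. Math. Statist.*, **22**, 327–351.

[4] Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models, *Econometrica*, **70**, 191–221.

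[5] Benaych-Georges, F. and Nadakuditi, R.R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices, *J. Multivariate Analysis*, **111**, 120–135.

[6] Bigot, J., Deledalle, C. and Féral, D. (2017). Generalized SURE for optimal shrinkage of singular values in low-rank matrix denoising, *J. Mach. Learn. Res.*, **18**; arXiv:1605.07412.

[7] Breiman, L. (1996). Stacked regressions, *Machine Learning*, **24**, 49–64.

[8] Bunea, F., She, Y. and Wegkamp, M.H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices, *Ann. Statist.*, **39**, 1282–1309.

[9] Chen, X., Klusowski, J.M. and Tan, Y.S. (2023). Error reduction from stacked regressions, arXiv:2309.09880.

[10] Gavish, M. and Donoho, D.L. (2017). Optimal shrinkage of singular values, *IEEE Trans. Inform. Theory*, **63**, 2137–2152.

[11] Hansen, N.R. (2018). On Stein's unbiased risk estimate for reduced rank estimators, *Statist. Probab. Lett.*, **135**, 76–82.

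[12] Konno, Y. (1991). On estimation of a matrix of normal means with unknown covariance matrix, *J. Multivariate Analysis*, **36**, 44–55.

[13] Kubokawa, T. and Tsukuma, H. (2008). Minimaxity of the Stein risk-minimization estimator for a normal mean matrix, Discussion Paper CIRJE-F-578, University of Tokyo.

[14] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*, Wiley, New York.

[15] Mukherjee, A., Chen, K., Wang, N. and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression, *Biometrika*, **102**, 457–477.

[16] Nadakuditi, R.R. (2014). OptShrink: An algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage, *IEEE Trans. Inform. Theory*, **60**, 3002–3018.

[17] Robertson, T., Wright, F.T. and Dykstra, R. (1988). *Order Restricted Statistical Inference*, Wiley, Chichester.

[18] Sclove, S.L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution, *Ann. Math. Statist.*, **43**, 1481–1490.

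[19] Shabalin, A.A. and Nobel, A.B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise, *J. Multivariate Analysis*, **118**, 67–76.

[20] Stein, C. (1973). Estimation of the mean of a multivariate normal distribution, in *Proc. Prague Symp. Asymptotic Statist.*, 345–381.
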